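\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of Histogram Sort with Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histogram sort with sampling (HSS), due to Harsh, Kale and Solomonik,
partitions keys among $p$ processors by repeatedly drawing a sample and
computing its ranks. Their main theorem states that $k$ rounds, with
$O(p(\log p/\epsilon)^{1/k})$ samples each, give $(1+\epsilon)$ load balance
with high probability. We give a shorter proof, for the same algorithm and the
same sampling ratios. The three lemmas that bound the sample size are replaced
by one calculation, based on the fact that the probabilities of the
algorithm's possible states still sum to one when the sampling rate is halved.
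The proof covers $0<\epsilon\le 2\ln p$ and $k\le(6/5)^p$, which includes the
range of the original proof. It does not need the original hypothesis
$\epsilon\ge\sqrt{2\ln^3 p/p}$.
\end{abstract}

\section{Introduction}

A partition-based parallel sort chooses $p-1$ splitters and then sends each of
the $N$ keys directly to the processor that will own it. The splitters should
leave no processor with more than $(1+\epsilon)N/p$ keys, and finding them
should take little communication. Histogram sort with sampling (HSS)~\cite{hss}
keeps a \emph{splitter interval} around each ideal splitter. Each round samples
keys from these intervals, computes their ranks, and uses them to shorten the
intervals.

Harsh, Kale and Solomonik proved that $k$ rounds with
$O(p(\log p/\epsilon)^{1/k})$ samples each suffice w.h.p.\footnote{With high
probability: at least $1-O(p^{-c})$ for a fixed $c>0$, as in~\cite{hss}. Our
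bounds have $c=1$.} In particular, $O(\log(\log p/\epsilon))$ rounds with $O(p)$
samples each suffice~\cite[Theorems 4.7 and 4.8]{hss}. They assume
$2\ln p/\epsilon\le\sqrt{2p/\ln p}$. Load balance is the easy part of their
proof. Most of the work goes into the sample size, because splitter intervals
can overlap and their lengths are dependent.

We bound the sample size without estimating the length of any interval.
Suppose each key is chosen independently with probability $x$. A list of
intervals with $b$ distinct endpoints and $g$ distinct interior keys then arises
with probability $x^b(1-x)^g$, however the intervals overlap. These numbers sum
to one for every $x$. Since $b<2p$, comparing the terms at $x$ and at $x/2$
bounds an exponential moment of the next sample size. Markov's inequality
finishes the proof.

The result is that every round draws at most $6p(2\ln p/\epsilon)^{1/k}$ samples
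and the partition is balanced, except with probability $9/p+k(4/5)^p$. This
holds for $0<\epsilon\le2\ln p$, and it is a high-probability bound for
$k\le(6/5)^p$. Neither condition narrows the range of the original proof. The
first says that the sampling ratios do not decrease, as
\cite[Lemma 4.6]{hss} also requires. The second comes from a union bound over
rounds, which with the per-round failure bound in~\cite{hss} would need $k<p^2$.

\section{Problem Statement}

There are $N$ distinct keys, and each of $p\ge2$ processors holds $N/p$ of them.
In the analysis we identify a key with its rank, so the keys are
$0,\dots,N-1$. We fix $0<\epsilon\le2\ln p$. For $1\le i\le p-1$, the
\emph{ideal splitter} and its \emph{target range} are
\[
t_i=\frac{Ni}{p},\qquad
\mathcal T_i=[t_i-w,\;t_i+w],\qquad\text{where } w=\frac{\epsilon N}{2p}.
\]
Given splitters $S(1)\le\dots\le S(p-1)$, put $S(0)=0$ and $S(p)=N$, and assign
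the keys in $[S(i),S(i+1))$ to processor $i$. Following~\cite{hss}, we call the
partition \emph{globally balanced} if $S(i)\in\mathcal T_i$ for
$1\le i\le p-1$. Every processor then receives at most
$N/p+2w=(1+\epsilon)N/p$ keys. The goal is to find such a partition using few
rounds and few samples.

\section{Related work}

The results reviewed here explain where the algorithm and the ideas come from.
Section~\ref{sec:hss} does not invoke any of them.

\subsection{Sample sort and Histogram sort}

Sample sort~\cite{samplesort} takes its splitters from a single sample.
Histogram sort~\cite{histsort} computes the ranks of candidate splitters and
revises the candidates over several rounds. AMS sort~\cite{ams} ranks one random
sample and groups the resulting buckets. HSS ranks a new random sample in every
round.

\subsection{Earlier analyses of HSS}

The original proof bounds the sample size in three steps
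\cite[Lemmas 4.4--4.6]{hss}. It first bounds the expected length of each half of
each splitter interval. It next truncates the halves, shows that this preserves
their union and makes the halves on each side independent, and applies
Hoeffding's inequality to each side. It finally conditions on the union being
small and applies a Chernoff bound to the sample. The lower bound on $\epsilon$
enters in the second step, because the range of a truncated length can be much
larger than its mean. Lemma~\ref{lem:size} replaces all three steps.

We keep two ingredients of~\cite{hss}. Lemma~\ref{lem:hit} is their one-round
calculation, with rounding and boundary cases included. Lemma~\ref{lem:coins}
makes precise their informal view of a round as sampling the whole input and
discarding the keys that are not needed.

Yang, Harsh and Solomonik~\cite{yhs} study a variant that retires finished
splitters and adapts the sampling rate. For constant $\epsilon$ they obtain the
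better bound of $O(\log^*p)$ rounds, which we do not reprove. Their proof has two
phases, each with a Chernoff bound, and for small $\epsilon$ it refers back to
the analysis in~\cite{hss}.

\subsection{Random sampling in geometry}

Comparing a random sample with a thinner one is a classical device. It underlies
the technique of Clarkson and Shor~\cite{cs} and the exponential decay lemma of
Chazelle and Friedman~\cite{cf}. In the language of G\"artner and
Welzl~\cite{gw}, the endpoints of the splitter intervals are the extreme elements
of the sample, and the interior keys are its violators. They give expectation and
tail bounds for the number of violators in geometric optimization problems.

Identity~\eqref{eq:one} below is also of a known kind. It records a partition of
the Boolean cube into subcubes. Ardila and Maneva~\cite[Theorem 3.1]{am} study
such identities for convex geometries, and Brise and G\"artner~\cite{bg} study
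such partitions for violator spaces. Our contribution is to apply these ideas to
the whole list of splitter intervals at once, and so bound the sample size of
HSS directly.

\section{Histogram Sort with Sampling}\label{sec:hss}

An \emph{$x$-sample} is a random set that contains each of the $N$ keys
independently with probability $x$.

\subsection{HSS with one histogram round}

With one round, HSS ranks an $x$-sample and takes the sampled key closest to
$t_i$ as $S(i)$. This succeeds if the sample meets every target range.

\begin{lemma}\label{lem:hit}
If $x\ge\min\bigl(1,\frac{2p\ln p}{\epsilon N}\bigr)$, then an $x$-sample meets
every $\mathcal T_i$, except with probability at most $9/p$.
\end{lemma}

\begin{proof}
If $x=1$, the sample contains every $t_i$. Otherwise $xw\ge\ln p$. A subinterval
of $[0,N]$ of length $\ell$ contains at least $\ell-1$ keys, so it is missed with
probability at most $e^{-x(\ell-1)}\le e^{1-x\ell}$. For a target range inside
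$[0,N]$ this is at most $e/p^2$. Any other target range contains $[0,w]$ or
$[N-w,N]$, and each of these two intervals is missed with probability at most
$e/p$. The total is at most $3e/p<9/p$.
\end{proof}

\subsection{HSS with multiple rounds}

\subsubsection{Algorithm}

For a set $X$ of keys, let $L_i$ be its largest element below $t_i$, or $-1$ if
there is none. Let $U_i$ be its smallest element at or above $t_i$, or $N$ if
there is none. The \emph{splitter intervals} of $X$ are $[L_i,U_i]$ for
$1\le i\le p-1$, and we call this list the \emph{pattern} of $X$. Adding keys to
$X$ can only shrink the intervals. Adding keys that lie outside all of them
leaves the pattern unchanged.

HSS uses the sampling ratios $\rho,\rho^2,\dots,\rho^k$ for a parameter
$\rho\ge1$. That is, its sampling probability in round $j$ is
\[
q_j=\min\bigl(1,\;p\rho^j/N\bigr).
\]
Starting from $X_0=\emptyset$, it repeats the following steps for
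$j=1,\dots,k$.
\begin{enumerate}
\item Each key in the union of the splitter intervals of $X_{j-1}$ is sampled
independently with probability $q_j$. Let $M_j$ be the size of this sample.
\item The sample is gathered and broadcast. The processors sum their local
histograms to obtain the rank of each sampled key.
\item The sample is added to $X_{j-1}$ to form $X_j$, and the endpoints of the
new splitter intervals are broadcast.
\end{enumerate}
Finally, $S(i)$ is the key of $X_k$ closest to $t_i$, with ties going to the
smaller key.

\subsubsection{Sampling method}

For the analysis, toss an independent coin for every key in every round, with
heads probability $q_j$ in round $j$. HSS samples a key when its coin shows heads
and it lies in a current splitter interval. Let $H_j$ be the set of all keys that
show heads at least once in rounds $1,\dots,j$. Then $H_j$ is an $x_j$-sample,
where
\[
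x_j=1-(1-q_1)\cdots(1-q_j)\ \ge\ q_j.
\]

\begin{lemma}\label{lem:coins}
The sets $X_j$ and $H_j$ have the same pattern.
\end{lemma}

\begin{proof}
We have $X_j\subseteq H_j$. A key of $H_j\setminus X_j$ was outside all splitter
intervals when it showed heads. Intervals only shrink, so it is outside all
splitter intervals of $X_j$. Adding such keys to $X_j$ does not change its
pattern.
\end{proof}

\subsubsection{Analysis}

We first write down the distribution of the pattern and use it to bound the
sample size. We then choose $\rho$ so that Lemma~\ref{lem:hit} gives load
balance.

Let $\sigma$ be the pattern of some set of keys. Call a key an \emph{endpoint} of
$\sigma$ if it is an endpoint of one of the intervals, and \emph{interior} if it
lies strictly inside one of them. Let $b(\sigma)<2p$ and $g(\sigma)$ be the
numbers of distinct keys of these two kinds. By definition, a set has pattern
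$\sigma$ exactly when it contains every endpoint and no interior key. In
particular no key is of both kinds, and an $x$-sample has pattern $\sigma$ with
probability $x^{b(\sigma)}(1-x)^{g(\sigma)}$, where $0^0=1$. Summing over all
patterns gives
\begin{equation}\label{eq:one}
\sum_\sigma x^{b(\sigma)}(1-x)^{g(\sigma)}=1
\qquad\text{for every }x\in[0,1].
\end{equation}

Let $Z_j$ count the keys sampled in round $j$ that are interior to the pattern of
$X_{j-1}$. Every other sampled key is an endpoint, so $M_j\le Z_j+2p$.

\begin{lemma}\label{lem:size}
Let $\rho\ge1$ and $\lambda=1+\frac1{2\rho}$. In every round $j$,
\[
E\bigl[\lambda^{Z_j}\bigr]\le4^p
\qquad\text{and}\qquad
P[M_j>6p\rho]\le(4/5)^p.
\]
\end{lemma}

\begin{proof}
Given the earlier rounds, each interior key is sampled independently, and so
contributes a factor $1+q_j/(2\rho)$ to the expectation of $\lambda^{Z_j}$. For
$j=1$ this gives $(1+q_1/(2\rho))^N\le e^{p/2}\le4^p$.

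For $j\ge2$, put $x=x_{j-1}$. Since $q_j\le\rho q_{j-1}\le\rho x$, each factor is
at most $1+x/2$. By Lemma~\ref{lem:coins}, the pattern of $X_{j-1}$ is that of an
$x$-sample. Hence
\[
E\bigl[\lambda^{Z_j}\bigr]
\le\sum_\sigma x^{b(\sigma)}(1-x)^{g(\sigma)}\Bigl(1+\frac x2\Bigr)^{g(\sigma)}
\le4^p\sum_\sigma\Bigl(\frac x2\Bigr)^{b(\sigma)}\Bigl(1-\frac x2\Bigr)^{g(\sigma)}
=4^p.
\]
The second step uses $2^{b(\sigma)}\le4^p$ and $(1-x)(1+x/2)\le1-x/2$. The last
step is~\eqref{eq:one} at $x/2$.

Bernoulli's inequality gives $\lambda^\rho\ge3/2$, so by Markov's inequality
\[
P[M_j>6p\rho]\le P[Z_j>4p\rho]\le4^p(2/3)^{4p}=(64/81)^p\le(4/5)^p.\qedhere
\]
\end{proof}

Now take $\rho=(2\ln p/\epsilon)^{1/k}\ge1$, as in~\cite{hss}. Then
$x_k\ge q_k=\min\bigl(1,\frac{2p\ln p}{\epsilon N}\bigr)$, so by
Lemma~\ref{lem:hit} the set $H_k$ meets every target range, except with
probability $9/p$. When it does, the key of $H_k$ closest to $t_i$ lies in
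$\mathcal T_i$. That key is an endpoint of the $i$th splitter interval, so it
belongs to $X_k$ by Lemma~\ref{lem:coins}. Thus $S(i)\in\mathcal T_i$ for every
$i$. Lemma~\ref{lem:size} and a union bound over the $k$ rounds complete the
proof of the main theorem~\cite[Theorem 4.7]{hss}, in the following form.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le2\ln p$ and $k\ge1$, and run HSS for $k$ rounds with
$\rho=(2\ln p/\epsilon)^{1/k}$. With probability at least $1-9/p-k(4/5)^p$, the
partition is globally balanced, hence has $(1+\epsilon)$ load balance, and every
round draws at most
\[
6p\Bigl(\frac{2\ln p}{\epsilon}\Bigr)^{1/k}
\]
samples. This probability is $1-O(1/p)$ whenever $k\le(6/5)^p$.
\end{theorem}

Choosing $k=1+\lfloor\log_2(2\ln p/\epsilon)\rfloor$ makes $\rho\le2$. This gives
the second form of the main theorem~\cite[Theorem 4.8]{hss}.

\begin{theorem}\label{thm:linear}
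Let $0<\epsilon\le2\ln p$ and $\log_2(1/\epsilon)\le(6/5)^p$. With
$1+\lfloor\log_2(2\ln p/\epsilon)\rfloor$ rounds, w.h.p.\ HSS finds a globally
balanced partition and draws at most $12p$ samples in every round.
\end{theorem}

As in the proof in~\cite{hss}, the bound is on the combined sample, so it amounts
to $O(1)$ samples per processor on average.

For exact splitting, take $\rho=2$ and $k=1+\lfloor\log_2(N/p)\rfloor$. Then
$q_k=1$. Each $t_i$ always lies in its own splitter interval, so it is sampled in
round $k$ and $S(i)=t_i$. Lemma~\ref{lem:size} again bounds the samples.

\begin{theorem}\label{thm:exact}
With $\rho=2$ and $1+\lfloor\log_2(N/p)\rfloor$ rounds, HSS always finds the exact
splitting. If $\log_2(N/p)\le(6/5)^p$, then w.h.p.\ it draws at most $12p$ samples
in every round.
\end{theorem}

\section{Running times}

The communication cost depends on the total sample size, which can be bounded
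with no condition on $k$. Let $\bar Z=(Z_1+\dots+Z_k)/k$. By convexity and
Lemma~\ref{lem:size},
\[
E\bigl[\lambda^{\bar Z}\bigr]\le\frac1k\sum_{j=1}^kE\bigl[\lambda^{Z_j}\bigr]\le4^p.
\]
The same application of Markov's inequality now gives, for all $k\ge1$ and
$\rho\ge1$,
\begin{equation}\label{eq:total}
P[M_1+\dots+M_k>6kp\rho]\le(4/5)^p.
\end{equation}
In the BSP model~\cite{bsp}, round $j$ consists of a constant number of gathers,
broadcasts and reductions. These take $O(1)$ supersteps and $O(M_j+p)$
communication~\cite[Section 5]{hss}. Table~\ref{tab:cost} lists the resulting
costs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Parameters of & Supersteps & Communication\\
\midrule
Theorem~\ref{thm:main} & $O(k)$ & $O\bigl(kp(\ln p/\epsilon)^{1/k}\bigr)$\\[2pt]
Theorem~\ref{thm:linear} & $O\bigl(\log(4\ln p/\epsilon)\bigr)$
  & $O\bigl(p\log(4\ln p/\epsilon)\bigr)$\\[2pt]
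Theorem~\ref{thm:exact} & $O\bigl(\log(2N/p)\bigr)$ & $O\bigl(p\log(2N/p)\bigr)$\\
\bottomrule
\end{tabular}
\caption{Cost of choosing the splitters, for $0<\epsilon\le2\ln p$. Each
communication bound holds with probability at least $1-(4/5)^p$.}
\label{tab:cost}
\end{table}

A small change to the algorithm removes the conditions on $\log_2(1/\epsilon)$ and
$\log_2(N/p)$ in Theorems~\ref{thm:linear} and~\ref{thm:exact}. Whenever a sample
has more than $12p$ keys, rank it in batches of at most $12p$, using one
histogramming round per batch. The splitters are unchanged, and the number of
rounds is at most $k+(M_1+\dots+M_k)/(12p)$. Since $\rho\le2$,
inequality~\eqref{eq:total} shows that this is at most $2k$, except with
probability $(4/5)^p$.

\section{Conclusion}

After each round, HSS has the splitter intervals of an ordinary independent
sample, and fewer than $2p$ sampled keys determine them. These two facts are
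enough to bound the next sample, by evaluating identity~\eqref{eq:one} at half
the sampling rate. Overlaps between intervals need no separate treatment. The
resulting proof covers the range of the original one, and its bound for a single
round holds however small $\epsilon$ is.

\end{document}
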